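\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lie}{Lie}

\begin{document}

\title{\bf Degenerate Noise Is Enough: H\"ormander's Condition and\\ Global Convergence for the SGD Diffusion of Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diffusion model of stochastic gradient descent (SGD) leads to a Fokker--Planck equation whose diffusion matrix has rank smaller than the number of samples, and so typically far smaller than the number of parameters. Barbieri, Bonforte and Ibarrondo left open whether its solutions are regular, and whether they converge when the loss is not quadratic. We answer both questions for densely connected networks with normalized weights. Depth and widths are arbitrary, all layers are trained, and no noise is added.

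For almost all neuron gains and labels, the sample gradients satisfy H\"ormander's condition at every point where the loss is positive. For small learning rates this yields a dichotomy. If the network can fit the data at all, the diffusion converges almost surely to a global minimizer, from every initial point, and the expected loss decays exponentially. Otherwise there is a unique steady state, which is smooth and attracts all solutions exponentially fast. For one hidden layer, and for deep networks after a rank-one change of the noise, we also treat large learning rates and prove the degenerate Poincar\'e inequality required by the entropy method.
\end{abstract}

\noindent{\sc Keywords:} stochastic gradient descent, degenerate Fokker--Planck equation, hypoellipticity, global convergence, entropy method.

\noindent{\sc MSC2020 Classification:} 68T07, 35H10, 35K65, 35B40, 60J60, 93B05.

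\section{Introduction}

To train a network $f(x;\theta)$ on samples $(x_i,y_i)\in\R^n\times\R$, one minimizes the non-convex function
\[
L=\frac1N\sum_{i=1}^NL_i,\qquad L_i=\tfrac12r_i^2,\qquad r_i=f_i-y_i,\qquad f_i(\theta)=f(x_i;\theta).
\]
SGD takes steps of size $\eta$ along the gradient of a random batch of $\mathsf b$ samples. Following Li, Tai and E \cite{LTE}, it is modelled by the diffusion $X_t$ with generator
\[
\A\varphi=\varepsilon^2\tr(QD^2\varphi)-\nabla L\cdot\nabla\varphi,\qquad
Q=\sum_{i}V_i\otimes V_i,\qquad V_i=\frac{\nabla(L_i-L)}{\sqrt N},
\]
where $\varepsilon^2=\eta/(2\mathsf b)$. The law $\rho(t)$ of $X_t$ solves
\begin{equation}\label{FP}
\partial_t\rho=\nabla\cdot\big(\varepsilon^2\nabla\cdot(Q\rho)+\rho\nabla L\big),\qquad\rho(0)=\rho_0 .
\end{equation}
The rank of $Q$ is at most $N-1$, however large the number $d$ of parameters.

Barbieri, Bonforte and Ibarrondo \cite{BBI} studied \eqref{FP} without assuming ellipticity. They bounded exit times and constructed steady states. They obtained convergence when isotropic noise is added, and for quadratic losses with constant $Q$. Three problems remained open: convergence for non-quadratic losses, regularity of solutions, and the Poincar\'e inequality for degenerate $Q$.

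We address these problems for actual networks. Our main observation is that the nonlinearity of the network makes up for the missing rank: a number of samples that depends only on the input dimension generates all $d$ directions through Lie brackets. This is proved in Section \ref{sec:noise}. Sections \ref{sec:small} and \ref{sec:large} derive the long-time behaviour, and Section \ref{sec:open} lists what remains open.

\subsection{Main results}

The network has hidden layers $I_1,\dots,I_D$ of arbitrary widths $m_l=|I_l|$, and an output layer $I_{D+1}=\{o\}$. Each neuron receives the input and the outputs of all earlier layers, as in \cite{Dense}:
\begin{equation}\label{net}
h^0=(1,x),\qquad z_k=g_k\,w_k\cdot h^{l-1}\ \ (k\in I_l),\qquad
h^l=\Big(h^{l-1},\Big(\frac{\phi(z_k)}{\sqrt{m_l}}\Big)_{k\in I_l}\Big),\qquad f=z_o .
\end{equation}
We use weight normalization \cite{SK} with fixed gains $g_k>0$ of any size. All the unit vectors $w_k$, which include the biases, are trained. Thus $\theta=(w_k)$ ranges over a product of spheres $M$ of dimension $d$, and $\nabla$, $D^2$ are the Riemannian gradient and Hessian. We assume:
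\begin{enumerate}[label=(\Roman*)]
\item The activation $\phi$ is real analytic, with $\phi>0$, $\phi'>0$ and $z\phi(z)\phi'(z)>-1$ on $\R$.
\item $N\ge2n+3$, and no $n+1$ of the inputs lie in an affine hyperplane.
\end{enumerate}
The logistic sigmoid and the softplus satisfy (I), since for both $\phi,\phi'\le e^z$. We write
\[
\Gamma=\{L=0\},\qquad\Omega=\{L>0\}.
\]
A family of vector fields is \emph{bracket generating} at $\theta$ if its members and their iterated Lie brackets span $T_\theta M$.

\begin{center}\textbf{Q1: Which directions can the noise of SGD reach?}\end{center}

\begin{teo}[H\"ormander's condition]\label{T1}
Assume (I) and (II). For almost every choice of gains $g$, and then for almost every $y\in\R^N$, the following hold.
\begin{enumerate}[leftmargin=13mm]
\item[\rm(H0)] $y$ is a regular value of $(f_1,\dots,f_N):M\to\R^N$.
\item[\rm(H1)] $\nabla L_1,\dots,\nabla L_N$ are bracket generating at every point of $\Omega$.
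\item[\rm(H2)] The noise fields $V_i$ alone are bracket generating on a connected dense open set.
\end{enumerate}
Moreover, for small $\varepsilon$ every solution of \eqref{FP} is $C^\infty$ in $(0,\infty)\times\Omega$.
\end{teo}

Regularity in the non-degenerate variables only was expected in \cite[Section 5]{BBI}. Here it holds in all variables.

\begin{center}\textbf{Q2: Does the diffusion find a global minimum?}\end{center}

\begin{teo}[Global convergence]\label{T2}
Let $g,y$ be as in Theorem \ref{T1}, and suppose that $\Gamma\ne\emptyset$. There are $\varepsilon_0,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every initial law $\rho_0$, the process $X_t$ converges almost surely to a random point $X_\infty\in\Gamma$. If $\rho_\infty$ is the law of $X_\infty$ and $\lambda=e^{-C/\varepsilon^2}$, then for all $t\ge0$
\[
\int L\dd\rho(t)\le Ce^{-\lambda t}\int L\dd\rho_0,\qquad
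W_2(\rho(t),\rho_\infty)\le C\lambda^{-1}e^{-\lambda t/2}.
\]
\end{teo}

Nothing is assumed about the width, the initialization or the local minima of $L$. It is enough that one choice of weights fits the data. In the presence of a non-degenerate spurious local minimum, a time scale exponential in $\varepsilon^{-2}$ cannot be avoided \cite{FW}.

\begin{center}\textbf{Q3: What happens when the data cannot be fitted?}\end{center}

We use the entropy $\mathcal E(\rho\,|\,\rho_\infty)=\frac12\int(\rho/\rho_\infty-1)^2\rho_\infty$ of \cite[Section 4.4]{BBI}.

\begin{teo}[Convergence to the steady state]\label{T3}
Let $g,y$ be as in Theorem \ref{T1}, and suppose that $\Gamma=\emptyset$. For every small $\varepsilon>0$, equation \eqref{FP} has a unique stationary probability measure $\rho_\infty$. It has a smooth density and full support. There are $C,\lambda>0$, depending on $\varepsilon$, such that every solution satisfies
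\[
\|\rho(t)-\rho_\infty\|_{TV}\le Ce^{-\lambda t},\qquad
\mathcal E(\rho(t)\,|\,\rho_\infty)\le Ce^{-\lambda t}\,\mathcal E(\rho_0\,|\,\rho_\infty).
\]
\end{teo}

\begin{rem}
Both cases occur with $d\gg N$. As $M$ is compact, very large labels cannot be fitted. Conversely, let $m_1\ge N$. By \cite[Theorem 5.1]{Pin} and analyticity in the gains, for almost every $g$ the hidden weights can be chosen so that the vectors $h^D(x_i)$ are linearly independent. Varying $w_o$ then produces all labels in a solid ellipsoid around $0$, of size proportional to $g_o$.
\end{rem}

\begin{center}\textbf{Q4: What survives at large learning rates?}\end{center}

For this question we need the stronger property
\begin{enumerate}[leftmargin=13mm]
\item[(H3)] The noise fields $V_i$ are bracket generating at every point of $\Omega$.
\end{enumerate}
We prove it in two settings, both under (II).
\begin{enumerate}[label=(\alph*)]
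\item The network \eqref{net} under (I), with one more noise field $V_0=\sqrt\tau\,\nabla L$, for any $\tau>0$. The value $\tau=1$ gives the uncentred covariance. Up to a constant time change, $\tau=1/(N+1)$ gives exactly \eqref{FP} for the $N+1$ losses $L_1,\dots,L_N,0$.
\item The unmodified equation for $f=\sum_{k=1}^ma_k\phi(w_k\cdot(1,x))$ with $|w_k|=1$. Here $n\ge2$, the width $m$ is arbitrary, the $a_k$ are fixed, and $\phi$ is analytic with $\phi'>0$, for instance $\tanh$.
\end{enumerate}
At $\theta_*\in\Gamma$, the symmetric matrices $H=D^2L(\theta_*)$ and $A_i=\sqrt2\,\varepsilon\,DV_i(\theta_*)$ act on the normal space $\mathcal N=\operatorname{span}\{\nabla f_i(\theta_*)\}$, where $H>0$. The linearized dynamics on $\mathcal N$ is the It\^o equation
\begin{equation}\label{lin}
\mathrm d\Phi_t=-H\Phi_t\dd t+\sum_iA_i\Phi_t\dd W^i_t,\qquad\Phi_0=I .
\end{equation}
We call $\theta_*$ \emph{stable} if $\EE\log\|\Phi_T\|<0$ for some $T$. We call it \emph{repelling} if, for some $T$, $\EE\log|\Phi_Tv|>0$ for all unit vectors $v\in\mathcal N$.

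\begin{teo}[Arbitrary learning rates]\label{T4}
In settings (a) and (b), properties (H0) and (H3) hold for almost every $g$, respectively $a$, and then almost every $y$. In that case Theorems \ref{T2} and \ref{T3} remain valid, and the following hold for every $\varepsilon>0$.
\begin{enumerate}[label=\roman*)]
\item If some point of $\Gamma$ is stable, then from every initial point $\EE\int_0^\infty L(X_t)\dd t<\infty$, and $X_t$ converges almost surely to a point of $\Gamma$.
\item If all points of $\Gamma$ are repelling, there is exactly one stationary probability measure $\rho_\infty$ on $\Omega$. It has a smooth positive density there, and $\rho(t)\to\rho_\infty$ in total variation whenever $\rho_0(\Gamma)=0$.
\item If $\Gamma=\emptyset$, there is $\lambda>0$ such that
\begin{equation}\label{Poinc}
\lambda\int\Big(u-\int u\rho_\infty\Big)^2\rho_\infty\le\varepsilon^2\int\nabla u^TQ\,\nabla u\;\rho_\infty\qquad\forall u\in C^\infty(M).
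\end{equation}
Consequently $\mathcal E(\rho(t)\,|\,\rho_\infty)\le e^{-2\lambda t}\mathcal E(\rho_0\,|\,\rho_\infty)$.
\end{enumerate}
\end{teo}

Stability means that the top Lyapunov exponent of \eqref{lin} is negative. Unless the vectors $\nabla f_i(\theta_*)$ split into two mutually orthogonal groups, repulsion means that this exponent is positive \cite[Chapter III]{BL}. Hence i) and ii) are nearly complementary.

\begin{rem}
Some conditions on the gains and the inputs are necessary for (H1). If two neurons of a layer have equal gains, the set where their incoming and outgoing weights agree is invariant. If $c\ne0$ and $c\cdot(1,x_i)=0$ for all $i$, then $\{w_k\cdot c=0\}$ is invariant for each $k\in I_1$. We also stress that our results concern the diffusion. The discrete algorithm has bounded noise, and can be trapped where the diffusion is not \cite{SZ}.
\end{rem}

\noindent\textbf{Notation:} $P_t$ is the transition semigroup of $X_t$. It preserves $C^\infty(M)$, so by duality $\rho_0P_t$ is the only weakly continuous probability solution of \eqref{FP}. Vector fields act on functions as derivations. The constants $c,C>0$ may change from line to line.

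\subsection{Related work on global convergence and degenerate noise}

Global convergence of gradient methods is known for very wide networks with suitable random initialization \cite{ALS,DLLWZ}, and conditionally in the infinite-width limit \cite{CB}. Results that exploit noise generally require it to have full rank. This is so for Langevin dynamics \cite{RRT}, including the recent treatment of deep networks in \cite{TGHSS}, and for the large deviations analysis of \cite{AIMM}. The true covariance is treated in \cite{SP} for linear least squares.

The closest precedent for Theorem \ref{T2} is due to Wojtowytsch \cite{W1,W2}. There the noise vanishes with the loss but acts in all directions, and the process explores until it is captured near the minimizers. We borrow this mechanism. The low-rank case is set aside in \cite{W2}, where it is also asked whether sub-Riemannian conditions are realistic in machine learning. Theorem \ref{T1} shows that they are. Chemnitz and Engel \cite{CE} used Lyapunov exponents to determine which interpolators are possible limits of discrete SGD. Theorem \ref{T4} is a global counterpart for the diffusion. Its homogeneous Lyapunov functions follow Baxendale and Stroock \cite{BS}.

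Lie algebras of network gradients were used in \cite{MGP,ZLZ} to describe the conservation laws and invariant manifolds shared by \emph{all} data sets. In our problem the data set is fixed and small, so almost all directions must come from brackets. Invariant sets caused by symmetry can attract SGD \cite{CKYG}, and generic gains remove them. Two ideas in Section \ref{sec:noise} come from control theory: separating the components of one field by the spectrum of another \cite{JK}, and distinguishing similar subsystems by a parameter \cite{LK}.

\section{Analysis of the noise directions}\label{sec:noise}

In this section we answer Q1. Computing $d$ independent brackets at every point of $M$ seems out of reach. We reduce the computation to finitely many explicit points.

\subsection{Reduction to critical points}

Let $\F$ be a vector space of analytic vector fields on $M$, and let $\Lie_\theta\F$ be the span at $\theta$ of its members and their iterated brackets. The \emph{orbit} of $\theta$ is the set reached by composing flows of members of $\F$. By the orbit theorem \cite{Nag,Sus}, each orbit is an immersed submanifold whose tangent space at $\theta$ is $\Lie_\theta\F$. So $\F$ is bracket generating at $\theta$ exactly when the orbit of $\theta$ is open. In particular, a connected open set on which $\F$ is bracket generating lies in one orbit (Chow's theorem).

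\begin{lem}\label{L:crit}
Let $\nabla U\in\F$ and $\theta\in M$. If $\F$ is bracket generating at all critical points $\bar\theta$ of $U$ with $U(\bar\theta)\ge U(\theta)$, then it is bracket generating at $\theta$.
\end{lem}
\begin{proof}
By compactness, the trajectory of $\nabla U$ from $\theta$ accumulates at such a point $\bar\theta$. It therefore enters the open orbit of $\bar\theta$, which is then also the orbit of $\theta$.
\end{proof}

\subsection{Critical points for a single sample}

Write $k'\prec k$ if neuron $k'$ lies in an earlier layer than neuron $k$. For $k\in I_l$ put $h_k=h^{l-1}$, and for hidden neurons put $\phi_k=\phi/\sqrt{m_l}$. If $\xi$ belongs to the same space as $h_k$, then $\xi[k']$ denotes its coordinate corresponding to $k'\prec k$. The sensitivities $\beta_k=\partial f/\partial z_k$ obey the backpropagation formulas
\begin{equation}\label{bp}
\beta_o=1,\qquad\beta_k=\phi_k'(z_k)\sum_{k''\succ k}\beta_{k''}\,g_{k''}w_{k''}[k],\qquad
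\nabla_{w_k}f=\beta_kg_k\,\Pi_kh_k,
\end{equation}
where $\Pi_k$ is the orthogonal projection onto $w_k^\perp$.

\begin{lem}\label{L:aligned}
The critical points of $f_i$ are the finitely many points at which $w_k=s_kh_k(x_i)/|h_k(x_i)|$ for all $k$, with signs $s_k=\pm1$.
\end{lem}
\begin{proof}
These points are critical by \eqref{bp}, and the signs determine them layer by layer. Conversely, consider a critical point. Call a neuron \emph{aligned} if $w_k=\pm h_k/|h_k|$, so that $g_kw_k=z_kh_k/|h_k|^2$. By \eqref{bp}, every neuron with $\beta_k\neq0$ is aligned. Set
\[
c_l=\sum_{k\in I_{l+1}\cup\dots\cup I_{D+1}}\frac{\beta_kz_k}{|h_k|^2}.
\]
The output neuron is aligned, so $c_D\ne0$. Suppose that all layers after $I_l$ are aligned and that $c_l\ne0$. For $k\in I_l$, formula \eqref{bp} gives $\beta_k=c_l\,\phi_k(z_k)\phi_k'(z_k)\ne0$. Hence $I_l$ is aligned too, and
\begin{equation}\label{rec}
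c_{l-1}=c_l\Big(1+\frac1{m_l|h^{l-1}|^2}\sum_{k\in I_l}z_k\phi(z_k)\phi'(z_k)\Big).
\end{equation}
This is nonzero by (I), because $|h^{l-1}|\ge1$. We conclude by downward induction.
\end{proof}

\begin{lem}\label{L:gains}
For almost every $g$, the following hold for all $i\ne j$ at every critical point of $f_i$.
\begin{enumerate}[label=\roman*)]
\item $\beta_k(x_j)\ne0$ for every $k$.
\item The numbers $\lambda_k=-\beta_k(x_i)z_k(x_i)$ are linearly independent over $\mathbb Q$.
\item Whenever $k'\prec k$,
\[
\Theta_{kk'}:=(2\lambda_{k'}-\lambda_k)\,\beta_k(x_j)\,\phi_{k'}'(z_{k'}(x_j))+\beta_k(x_i)\,\phi_{k'}'(z_{k'}(x_i))\,z_{k'}(x_i)\,\beta_{k'}(x_j)\ne0 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Put $\gamma_k=s_kg_k$. At the critical point, $g_kw_k=\gamma_kh_k(x_i)/|h_k(x_i)|$. This recursion defines a network for every real vector $\gamma$, and all the quantities above are analytic in $\gamma$ on the whole space. It suffices to show that none of them, and no nontrivial linear combination of the $\lambda_k$, vanishes identically.

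If all $\gamma_k\ge0$ and $\gamma_o>0$, then $\beta_k(x)>0$ for all $k$ and $x$, by \eqref{bp} and (I). This gives i).

Suppose that $\sum_k\mu_k\lambda_k\equiv0$. Note that $\lambda_k=0$ when $\gamma_k=0$. Taking $\gamma_o=1$ and all other entries zero gives $\mu_o=0$. Taking $\gamma_o=\gamma_k=1$ and all other entries zero then gives $\mu_k=0$. This proves ii).

Finally, take $\gamma_{k'}=0$ and all other entries equal to $1$. Then $\Theta_{kk'}=-\lambda_k\beta_k(x_j)\phi_{k'}'(0)>0$, which proves iii).
\end{proof}

\subsection{The orbit through a critical point}

The next proposition is the core of the paper. It does not involve the labels.

\begin{pro}\label{P:main}
Let $g$ be as in Lemma \ref{L:gains}, and let $J$ be a set of $n+1$ samples. Then $\{\nabla f_j\}_{j\in J}$ is bracket generating at every point of $M$.
\end{pro}
\begin{proof}
Relabel the samples so that $1,2\in J$. By Lemma \ref{L:crit} it suffices to consider a critical point $\bar\theta=(\bar w_k)$ of $f_1$. Let $E_k=\bar w_k^\perp$, and use the coordinates
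\[
w_k=\sqrt{1-|v_k|^2}\;\bar w_k+v_k,\qquad v=(v_k)\in\bigoplus_kE_k .
\]
In these coordinates the metric is Euclidean up to $O(|v|^2)$. Derivatives below are taken at $v=0$, and $z_k,h_k,\beta_k$ denote values at $\bar\theta$.

\smallskip\noindent\textbf{Step 1.} \emph{Expansion of $f_1$.} In this step the input is $x_1$, and $\Delta$ denotes the increment from $v=0$. Since $v_k\perp h_k$, induction on the layers gives $\Delta z_k=O(|v|^2)$, $\Delta h_k=O(|v|^2)$, and
\[
\Delta z_k=e_k+\sum_{k'\prec k}g_k\bar w_k[k']\,\phi_{k'}'(z_{k'})\,\Delta z_{k'}+O(|v|^4),\qquad
e_k=-\tfrac12z_k|v_k|^2+g_kv_k\cdot\Delta h_k .
\]
The adjoint of this triangular system is \eqref{bp}, so $\Delta f_1=\sum_k\beta_ke_k+O(|v|^4)$.

The system also shows that the quadratic part of $\Delta h_k$ has the form $\sum_{k'\prec k}|v_{k'}|^2u_{kk'}$. Here $u_{kk'}[k']=-\frac12\phi_{k'}'(z_{k'})z_{k'}$, and every other nonzero coordinate of $u_{kk'}$ belongs to a layer after that of $k'$. Therefore
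\[
\Delta f_1=\frac12\sum_k\lambda_k|v_k|^2+\sum_{k'\prec k}\beta_kg_k\,(v_k\cdot u_{kk'})\,|v_{k'}|^2+O(|v|^4).
\]
So the Hessian $\Lambda$ of $f_1$ acts on $E_k$ as the scalar $\lambda_k$. Moreover, for $k'\prec k$, $\xi\in E_k$, $a\in E_{k'}$ and $b\in E_{k''}$,
\begin{equation}\label{third}
D^3f_1(a,b,\xi)=\begin{cases}2\beta_k(x_1)\,g_k\,(\xi\cdot u_{kk'})\,(a\cdot b)&\text{if }k''=k',\\0&\text{if }k''\ne k'.\end{cases}
\end{equation}

\noindent\textbf{Step 2.} \emph{Tangency conditions.} Let $T$ be the tangent space at $\bar\theta$ to the orbit of $\bar\theta$. A piece of the orbit is a graph
\[
v=t+\tfrac12B(t,t)+O(|t|^3),\qquad t\in T,
\]
with $B:T\times T\to T^\perp$ symmetric and bilinear. The field
\[
\nabla f_1=\Lambda v+\tfrac12D^3f_1(v,v,\cdot)+O(|v|^3)
\]
is tangent to this graph. At first order this gives $\Lambda T\subset T$. As the $\lambda_k$ are distinct, $T=\bigoplus_kT_k$ with $T_k\subset E_k$.

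Fix $k$ and a vector $\xi\in E_k$ orthogonal to $T_k$. We must show that $\xi=0$. At second order, tangency of $\nabla f_1$ reads
\[
\tfrac12\lambda_k\,\xi\cdot B(t,t)+\tfrac12D^3f_1(t,t,\xi)=\xi\cdot B(t,\Lambda t).
\]
By polarization,
\begin{equation}\label{tang1}
(\lambda_{k'}+\lambda_{k''}-\lambda_k)\;\xi\cdot B(a,b)=D^3f_1(a,b,\xi)\qquad\forall a\in T_{k'},\ b\in T_{k''}.
\end{equation}

For $j\in J$ we have $\nabla f_j(\bar\theta)\in T$, so its $k$-th component lies in $T_k$. By \eqref{bp} and Lemma \ref{L:gains} i),
\begin{equation}\label{orth}
\xi\cdot h_k(x_j)=0\qquad\forall j\in J .
\end{equation}
For $j=1$ this is just the condition $\xi\in E_k$. Finally, write $\nabla f_2(\bar\theta)=\sum_{k''}b_{k''}$ with $b_{k''}\in T_{k''}$. Tangency of $\nabla f_2$ at first order gives
\begin{equation}\label{tang2}
D^2f_2(a,\xi)=\sum_{k''}\xi\cdot B(a,b_{k''})\qquad\forall a\in T .
\end{equation}

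\noindent\textbf{Step 3.} \emph{The hidden coordinates of $\xi$ vanish.} We use downward induction on the layers. Let $k'\prec k$, and assume that $\xi$ vanishes on all layers after that of $k'$. Take
\[
a=b_{k'}=\beta_{k'}(x_2)\,g_{k'}\,\Pi_{k'}h_{k'}(x_2),\qquad\sigma=g_{k'}\,a\cdot h_{k'}(x_2).
\]
The vectors $h_{k'}(x_1)$ and $h_{k'}(x_2)$ begin with $(1,x_1)$ and $(1,x_2)$, so they are not parallel. Hence $a\ne0$. Since $|a|^2=\beta_{k'}(x_2)\sigma$, also $\sigma\ne0$.

By \eqref{third}, \eqref{tang1} and Lemma \ref{L:gains} ii), only the term $k''=k'$ survives in \eqref{tang2}. Thus
\begin{equation}\label{key}
(2\lambda_{k'}-\lambda_k)\,D^2f_2(a,\xi)=D^3f_1(a,a,\xi).
\end{equation}
By \eqref{third} and the induction hypothesis, the right-hand side equals
\[
-\,g_k\,\sigma\,\xi[k']\;\beta_k(x_1)\,\phi_{k'}'(z_{k'}(x_1))\,z_{k'}(x_1)\,\beta_{k'}(x_2).
\]
For the left-hand side, differentiate $\partial_\xi f_2=\beta_k(x_2)\,g_k\,\xi\cdot h_k(x_2)$ in the direction $a$. The derivative of $\beta_k$ does not contribute, by \eqref{orth}. Moving $w_{k'}$ changes only the coordinate $k'$ of $h_k$ and coordinates in later layers, where $\xi$ vanishes. Hence
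\[
D^2f_2(a,\xi)=g_k\,\sigma\,\xi[k']\;\beta_k(x_2)\,\phi_{k'}'(z_{k'}(x_2)).
\]
So \eqref{key} says that $g_k\,\sigma\,\Theta_{kk'}\,\xi[k']=0$, and $\xi[k']=0$ by Lemma \ref{L:gains} iii).

\smallskip\noindent\textbf{Step 4.} \emph{Conclusion.} Now $\xi$ is supported on the first $n+1$ coordinates. By \eqref{orth} it is orthogonal to $(1,x_j)$ for all $j\in J$, and these vectors span $\R^{n+1}$ by (II). So $\xi=0$, and $T=T_{\bar\theta}M$.
\end{proof}

\subsection{From outputs to losses}

The noise fields span only the differences $\nabla(L_i-L_j)$. We compare these with the $\nabla f_j$ by sending labels to infinity. The next lemma holds for any analytic model.

\begin{lem}\label{L:labels}
Suppose that $1\notin J$ and that $\{\nabla f_j\}_{j\in J}$ is bracket generating at $\theta$. For every $y_1$ and almost every $(y_j)_{j\in J}$, the family $\{\nabla(L_j-L_1)\}_{j\in J}$ is bracket generating at $\theta$.
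\end{lem}
\begin{proof}
Choose $d$ iterated brackets of the $\nabla f_j$ that are independent at $\theta$. The determinant at $\theta$ of the same brackets of the fields $\nabla(L_j-L_1)$ is a polynomial in $(y_j)_{j\in J}$. It is not the zero polynomial, because $-y_j^{-1}\nabla(L_j-L_1)\to\nabla f_j$ in $C^\infty(M)$ as $y_j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $g$ as in Lemma \ref{L:gains}. Property (H0) holds for almost every $y$ by Sard's theorem.

For almost every $y$, no residual $r_j$ vanishes at any of the finitely many critical points of $f_1,\dots,f_N$. Multiplying fields by non-vanishing functions does not change the span of their brackets. So the fields $\nabla L_j=r_j\nabla f_j$ are bracket generating at these points, by Proposition \ref{P:main}. Now let $\theta\in\Omega$, and choose $i$ with $L_i(\theta)>0$. Every critical point of $L_i$ with $L_i>0$ is a critical point of $f_i$. Lemma \ref{L:crit} with $U=L_i$ gives (H1).

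For (H2), choose disjoint sets $J,J'\subset\{2,\dots,N\}$ of size $n+1$, and fix $y_1$. Consider a geodesic segment in $M$. By Lemma \ref{L:labels}, for almost every $(y_j)_{j\in J}$ the family $\{\nabla(L_j-L_1)\}_{j\in J}$ is bracket generating at one endpoint. By analyticity it can fail at only finitely many points of the segment. These points do not depend on $(y_j)_{j\in J'}$, so we may apply Lemma \ref{L:labels} to each of them with $J'$. Hence, for almost every $y$, the noise is bracket generating along the whole segment.

Apply this to segments joining all pairs of points of a countable dense set. The open set where the noise is bracket generating then contains a connected dense subset of $M$, so it is connected and dense.

The regularity statement is part of Lemma \ref{L:hypo} below.
\end{proof}

\section{Asymptotic behaviour for small learning rates}\label{sec:small}

We now answer Q2 and Q3, using only analyticity and (H0)--(H2). The field $V_0$ of setting (a) may be present or not. By (H0), $\Gamma$ is empty or a submanifold of codimension $N\ge2$, so $\Omega$ is connected. Also by (H0), there is $\ell\in(0,\max L)$ such that
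\begin{equation}\label{PL}
|\nabla L|^2\ge cL\qquad\text{on }\{L\le4\ell\}.
\end{equation}
Since $\nabla L_i=r_i\nabla f_i$, we have, uniformly for bounded $\varepsilon$,
\begin{equation}\label{growth}
|\nabla L|^2+\sum_i|V_i|^2\le CL\ \text{ on }M,\qquad|\A\log L|+\sum_i|V_i\log L|\le C\ \text{ on }\Omega .
\end{equation}
Thus the points of $\Gamma$ are fixed, and a process started in $\Omega$ never reaches $\Gamma$. Because each $V_i$ is a gradient, $\nabla_{V_i}V_i=\frac12\nabla|V_i|^2$. The Stratonovich form of the equation is therefore
\[
\mathrm dX_t=b(X_t)\dd t+\sqrt2\,\varepsilon\sum_iV_i(X_t)\circ\mathrm dW_t^i,\qquad b=-\nabla L^\varepsilon,\qquad L^\varepsilon=L+\tfrac{\varepsilon^2}2\tr Q .
\]

\subsection{Regularity and irreducibility}

\begin{lem}\label{L:hypo}
For small $\varepsilon$, the family $\{b,V_i\}$ is bracket generating on $\Omega$, and $\{\partial_t+b,V_i\}$ is bracket generating on $\R\times\Omega$. Solutions of \eqref{FP} are smooth in $(0,\infty)\times\Omega$, and $P_t$ has a density that is smooth on $(0,\infty)\times\Omega\times\Omega$. Under (H3), all this holds for every $\varepsilon>0$.
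\end{lem}
\begin{proof}
The fields $\nabla L,V_i$ span the same space as the $\nabla L_i$. By (H1) and compactness, $\{b,V_i\}$ is bracket generating on $\{L\ge4\ell\}$ for small $\varepsilon$. Since $|\nabla\tr Q|\le C\sqrt L$, inequality \eqref{PL} shows that for small $\varepsilon$ the function $L^\varepsilon$ has no critical point in $\{0<L\le4\ell\}$. Lemma \ref{L:crit} with $U=L^\varepsilon$ gives the first claim. In particular $\Omega$ is a single orbit.

Let $\bar\theta\in\Omega$ maximize $L^\varepsilon$. Then $b(\bar\theta)=0$, so $\{\partial_t+b,V_i\}$ is bracket generating along $\R\times\{\bar\theta\}$. Every orbit of this family in $\R\times\Omega$ projects onto $\Omega$. It therefore meets that line and is open, which gives the second claim.

The second claim is the parabolic H\"ormander condition. It implies the hypoellipticity of \eqref{FP} \cite{Hor} and the joint smoothness of the transition density \cite{IK}. Under (H3) both bracket conditions are immediate.
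\end{proof}

\begin{lem}\label{L:irr}
Let $K\subset\Omega$ be compact, and let $O\subset\Omega$ be open and nonempty.
\begin{enumerate}[label=\roman*)]
\item $\inf_{\theta\in K}P_1(\theta,O)>0$ for every $\varepsilon$ covered by Lemma \ref{L:hypo}.
\item $\inf_{\theta\in K}P_1(\theta,O)\ge e^{-C/\varepsilon^2}$ for $\varepsilon\le\varepsilon_1$, where $C$ and $\varepsilon_1$ depend on $K$ and $O$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $Y$ be either $b$ or $-\nabla L$, and let $\theta\in\Omega$. We claim that a piecewise constant control $u$ steers $\dot\theta=Y+\sum_iu_iV_i$ from $\theta$ into $O$ at time $1$.

We use Krener's theorem \cite[Chapter 8]{AS}: for a bracket generating family, the points reached by forward flows of total duration less than $1$ form a set with nonempty interior. Applied to $\{Y,\pm V_i\}$, it lets us reach the dense open set in (H2), after following $Y$ for a total time $s<1$. By Chow's theorem, the flows of the $\pm V_i$ then lead to a point of $e^{-(1-s)Y}(O)$. Following $Y$ for time $1-s$ ends in $O$. Now traverse the arcs of the $\pm V_i$ with very large controls, and shorten the last arc accordingly. This moves the endpoint arbitrarily little, and proves the claim.

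For i), take $Y=b$. By the support theorem \cite{SV}, endpoints of controlled paths lie in the support of $P_1(\theta,\cdot)$. So $P_1(\cdot,O)$ is positive on $\Omega$, and it is lower semicontinuous.

For ii), take $Y=-\nabla L$. By compactness, finitely many controls $u$ steer all of $K$ into a compact subset of $O$. Give $W$ the drift $u/(\sqrt2\varepsilon)$ by Girsanov's theorem. Under the new measure, $X$ converges to the controlled path as $\varepsilon\to0$, uniformly in the starting point. So $X_1\in O$ with probability at least $\frac12$ for small $\varepsilon$. The Cauchy--Schwarz inequality gives $P_1(\theta,O)\ge\frac14\exp\big(-\|u\|_{L^2}^2/(2\varepsilon^2)\big)$.
\end{proof}

\subsection{Global convergence: proof of Theorem \ref{T2}}

By \eqref{PL} and \eqref{growth}, for small $\varepsilon$ we have $\A L\le-cL$ on $\{L\le4\ell\}$. Let $\psi$ be smooth, concave and nondecreasing, equal to the identity on $[0,2\ell]$ and constant on $[4\ell,\infty)$. The function $G=\psi(L)$ is comparable to $L$, and
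\[
\A G=\psi'(L)\A L+\varepsilon^2\psi''(L)\sum_i(V_iL)^2\le-cL\,\mathbf 1_{\{L\le2\ell\}} .
\]
In particular $P_tG\le G$ for all $t$.

By \eqref{growth} there is $t_0\in(0,1)$, independent of $\varepsilon$ and of $\theta\in\Omega$, such that with probability at least $\frac12$ the ratio $L(X_t)/L(\theta)$ stays in $[\frac12,2]$ up to time $t_0$. Dynkin's formula then gives $c_1\in(0,1)$, independent of $\varepsilon$, with
\[
P_1G\le G-c_1G\,\mathbf 1_{\{L\le\ell\}} .
\]
Apply Lemma \ref{L:irr} ii) with $K=\{L\ge\ell\}$ and $O=\{\ell/2<L<\ell\}$, which is nonempty because $\Gamma\neq\emptyset$. On $K$ we obtain
\[
P_2G\le P_1G-c_1P_1(G\mathbf 1_O)\le G-\tfrac12c_1\ell\,e^{-C/\varepsilon^2}.
\]
Hence $P_2G\le(1-e^{-C/\varepsilon^2})G$ on all of $M$, with a larger $C$. Iteration gives the decay of $\int L\dd\rho(t)$.

Now regard $M$ as a subset of Euclidean space. By \eqref{growth}, the It\^o drift and diffusion coefficients of $X_t$ are $O(\sqrt L)$. By Doob's maximal inequality,
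\[
\EE\sup_{t\le s\le t+1}|X_s-X_t|^2\le Ce^{-\lambda t}.
\]
Summing the square roots over consecutive unit intervals shows that $X_t$ converges almost surely and in $L^2$, with $\|X_t-X_\infty\|_{L^2}\le C\lambda^{-1}e^{-\lambda t/2}$. Since $\EE L(X_t)\to0$, the limit lies in $\Gamma$. \qed

\subsection{The steady state: proof of Theorem \ref{T3}}

Here $\Omega=M$. By Lemma \ref{L:hypo}, the density of $P_1$ is bounded below on some product of balls $B\times B'$. By Lemma \ref{L:irr} i), $P_1(\cdot,B)$ is bounded below on $M$. So $P_2(\theta,\cdot)$ dominates a fixed nonzero measure, for all $\theta$. Doeblin's theorem gives a unique invariant probability measure $\rho_\infty$, and exponential convergence in total variation, uniformly in the initial law. The same two lemmas show that $\rho_\infty$ is smooth and has full support.

The operator $u\mapsto P_tu-\int u\rho_\infty$ thus has exponentially small norm on $L^\infty(\rho_\infty)$, and norm at most $2$ on $L^1(\rho_\infty)$. By the Riesz--Thorin theorem its norm on $L^2(\rho_\infty)$ decays exponentially. Its adjoint maps $\rho_0/\rho_\infty-1$ to $\rho(t)/\rho_\infty-1$, which gives the entropy bound. \qed

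\section{Asymptotic behaviour for arbitrary learning rates}\label{sec:large}

We turn to Q4. In setting (a), property (H3) is just (H1), because the noise fields span the same space as the $\nabla L_i$. Setting (b) is treated in Appendix \ref{app:shallow}. Together (H0) and (H3) imply (H1) and (H2), so Section \ref{sec:small} applies. It remains to prove i)--iii), for a fixed $\varepsilon>0$.

The new difficulty is that stable, unstable and neutral points may coexist on $\Gamma$. The following lemma, proved in Appendix \ref{app:lin}, treats them all at once by allowing the Lyapunov function to change sign. Let $\mathcal L$ be the generator of $\Phi_tv$ in \eqref{lin}.

\begin{lem}\label{L:linear}
For every $\theta_*\in\Gamma$ there are $p\in(0,2)$ and a smooth function $F$ on $\mathcal N\setminus\{0\}$, positively homogeneous of degree $p$, such that $\mathcal LF(v)\ge|v|^p$.
\end{lem}

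\subsection{Localization near the minimizers}

Given $\theta_*\in\Gamma$, define $\zeta(\theta)\in\mathcal N$ by $\nabla f_i(\theta_*)\cdot\zeta(\theta)=r_i(\theta)$ for all $i$. Then $|\zeta|^2\asymp|r|^2\asymp L$. Since $\nabla L_i=r_i\nabla f_i$, as $\theta\to\theta_*$ we have
\[
\A\zeta=-H\zeta+o(|r|),\qquad\sqrt2\,\varepsilon\,V_i\zeta=A_i\zeta+o(|r|).
\]
Hence, if $F$ is smooth on $\mathcal N\setminus\{0\}$ and $DF$ is homogeneous of degree $p-1$,
\begin{equation}\label{transfer}
\A(F\circ\zeta)=(\mathcal LF)\circ\zeta+o(|r|^p),\qquad V_i(F\circ\zeta)=O(|r|^p).
\end{equation}

Let $\pi$ be the nearest-point projection onto $\Gamma$. Call $\chi\in C^\infty(M)$ \emph{tangential} if near $\Gamma$ it is a function of $\pi$. Then $\nabla f_i\cdot\nabla\chi$ vanishes on $\Gamma$, and so is $O(|r|)$. Consequently
\begin{equation}\label{tangential}
|\A\chi|+\sum_i|V_i\chi|\le CL .
\end{equation}

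Suppose that for each $\theta_*\in\Gamma$ we are given $F$ as in \eqref{transfer}, with $\mathcal LF\ge|v|^p$. Cover $\Gamma$ by finitely many balls $B_\alpha$ such that $\A(F_\alpha\circ\zeta_\alpha)\ge c|r|^{p_\alpha}$ on $B_\alpha\cap\Omega$. Choose tangential functions $\chi_\alpha\ge0$, supported in $B_\alpha$, with sum $1$ near $\Gamma$. By the product rule, $\Psi=\sum_\alpha\chi_\alpha\,F_\alpha\circ\zeta_\alpha$ satisfies, on $\Omega$,
\begin{equation}\label{glue}
\A\Psi\ge c\sum_\alpha\chi_\alpha|r|^{p_\alpha}-CL\sum_\alpha\big(|F_\alpha\circ\zeta_\alpha|+|r|^{p_\alpha}\big).
\end{equation}

We shall also use the following identity. If $\varphi$ is smooth away from $0$ and homogeneous, or if $\varphi=\log|\cdot|$, then
\begin{equation}\label{avg}
F(v)=\int_0^T\EE\varphi(\Phi_tv)\dd t\qquad\text{satisfies}\qquad\mathcal LF(v)=\EE\varphi(\Phi_Tv)-\varphi(v).
\end{equation}
This $F$ is smooth away from $0$, because $\Phi_t$ and $\Phi_t^{-1}$ have moments of all orders.

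\subsection{Proof of Theorem \ref{T4}}

\noindent\emph{Proof of i).} We may assume that $X_0\in\Omega$. Use the functions of Lemma \ref{L:linear} in \eqref{glue}. Since $0<p_\alpha<2$, the function $\Psi$ is bounded and $\A\Psi\ge L-C\mathbf 1_K$, for a compact set $K\subset\Omega$. Dynkin's formula gives
\begin{equation}\label{green}
\EE\int_0^\infty L(X_t)\dd t\le C+C\,\EE\int_0^\infty\mathbf 1_K(X_t)\dd t .
\end{equation}

Let $\theta_*$ be stable. Then $\EE\|\Phi_T\|^p<1$ for some $T$ and some small $p\in(0,1)$. With $\varphi=|\cdot|^p$, formula \eqref{avg} gives $F\asymp|v|^p$ with $\mathcal LF\le-c|v|^p$. By \eqref{transfer} and \eqref{tangential}, the function
\[
G=F\circ\zeta+|\pi-\theta_*|^2
\]
satisfies $\A G\le0$ on $B\cap\Omega$, where $B$ is a small closed ball about $\theta_*$ disjoint from $K$. On $B$ it is continuous and vanishes only at $\theta_*$. By the supermartingale inequality, a process started in a smaller ball $B'$ stays in $B$ forever with probability at least $\frac12$.

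Apply Lemma \ref{L:irr} i) with $O=B'\cap\Omega$. It gives $q>0$ such that, from any point of $K$, the process avoids $K$ after time $1$ with probability at least $q$. By the strong Markov property, the expected time spent in $K$ is at most $1/q$. So \eqref{green} is finite.

If $u\in C^\infty(M)$ and $|\A u|\le CL$, then $u(X_t)$ is the sum of a process of integrable variation and an $L^1$-bounded martingale. Hence it converges almost surely. For $u=L$ the limit is zero, by \eqref{green}. For tangential functions that equal the coordinates of $\pi$ near $\Gamma$, we obtain the convergence of $\pi(X_t)$. Therefore $X_t$ converges to a point of $\Gamma$.

\smallskip\noindent\emph{Proof of ii).} At a repelling point, \eqref{avg} with $\varphi=\log|\cdot|$ gives $F=T\log|v|+O(1)$ with $\mathcal LF\ge c$. We rescale $F$ and use \eqref{glue} with $p_\alpha=0$. Now $\Psi$ is bounded above, $\A\Psi$ and $V_i\Psi$ are bounded, and $\A\Psi\ge c-C\mathbf 1_K$ with $K\subset\Omega$ compact. By Dynkin's formula,
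\[
\liminf_{t\to\infty}\frac1t\int_0^tP_s(\theta,K)\dd s>0\qquad\forall\theta\in\Omega .
\]
If $\Gamma=\emptyset$, this holds trivially with $K=M$. A weak limit point of these time averages is invariant and charges $K$. Its normalized restriction $\rho_\infty$ to the invariant set $\Omega$ is invariant too.

By Lemmas \ref{L:hypo} and \ref{L:irr}, $P_1$ is strong Feller and irreducible on $\Omega$. So the measures $P_2(\theta,\cdot)$, $\theta\in\Omega$, are mutually equivalent. By Doob's theorem \cite{KS}, the invariant probability measure is then unique and attracts every initial law on $\Omega$ in total variation. It is smooth by Lemma \ref{L:hypo}. By Bony's maximum principle \cite{Bony}, the zeros of a nonnegative solution of $\A^*\rho=0$ propagate along the flows of the $V_i$. Hence $\rho_\infty>0$ on $\Omega$, by (H3) and Chow's theorem.

\smallskip\noindent\emph{Proof of iii).} By ii), $\rho_\infty$ is smooth and positive on the compact manifold $M$. So it suffices to prove \eqref{Poinc} with the volume measure in place of $\rho_\infty$. Under (H3), H\"ormander's estimate \cite{Hor} gives $s>0$ such that
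\[
\|u\|_{H^s}\le C\Big(\|u\|_{L^2}+\sum_i\|V_iu\|_{L^2}\Big).
\]
If the inequality failed, there would be functions $u_j$ with mean zero, $\|u_j\|_{L^2}=1$ and $\|V_iu_j\|_{L^2}\to0$. A subsequence would converge in $L^2$ to some $u$ with $V_iu=0$ for all $i$. By (H3), $u$ is constant. This contradicts its having mean zero and norm one.

The entropy bound follows from \eqref{Poinc} and the identity
\[
\frac{\mathrm d}{\mathrm dt}\mathcal E(\rho\,|\,\rho_\infty)=-\varepsilon^2\int\nabla u^TQ\,\nabla u\;\rho_\infty,\qquad u=\rho/\rho_\infty,
\]
of \cite[Section 4.4]{BBI}. \qed

\section{Some conclusions and open questions}\label{sec:open}

For the networks considered here, the low rank of $Q$ obstructs neither regularity nor convergence. At small learning rates, the only place where the diffusion can come to rest is the set of exact fits.

\medskip\noindent\textbf{Open Questions.}

\smallskip\noindent i) \textbf{The constant in the rate.} Our proof does not control how $C$ in Theorem \ref{T2} depends on depth, width and $N$. Does it improve with overparametrization?

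\smallskip\noindent ii) \textbf{Centred noise at every point.} Does (H3) hold for \eqref{net} without the field $V_0$? Theorem \ref{T4} would then apply to the unmodified equation.

\smallskip\noindent iii) \textbf{Other architectures.} Dense connections provide the term $1$ in \eqref{rec}. Without them the backpropagated signal can vanish, and with equal gains there are invariant subnetworks. Which invariant sets then attract the diffusion?

\appendix

\section{Networks with one hidden layer}\label{app:shallow}

We prove (H3) in setting (b). Property (H0) again follows from Sard's theorem. Put $\tilde x_i=(1,x_i)$, so that $\nabla_{w_k}f_i=a_k\phi'(w_k\cdot\tilde x_i)\,\Pi_k\tilde x_i$. We may assume that all $a_k\ne0$.

\smallskip\noindent\textbf{Step 1.} \emph{For almost every $a$, any $n+1$ of the fields $\nabla f_j$ are bracket generating on $M$.} Let $\nabla f_i$ be one of them. The critical points of $f_i$ are given by $w_k=\pm\tilde x_i/|\tilde x_i|$. There the Hessian acts on $w_k^\perp$ as the scalar $-a_kz_k\phi'(z_k)$, with $z_k=\pm|\tilde x_i|$. These scalars are distinct for almost every $a$. As in Proposition \ref{P:main}, the tangent space of the orbit splits as $\bigoplus_kT_k$. The space $T_k$ contains the $n+1$ vectors $\Pi_k\tilde x_j$, so $T_k=w_k^\perp$. Lemma \ref{L:crit} gives the claim. Fix such an $a$.

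\smallskip\noindent\textbf{Step 2.} \emph{For almost every $(y_1,y_2)$, the function $L_1-L_2$ has at most countably many critical points with $(r_1,r_2)\ne0$.} At such a point,
\[
r_1\phi'(w_k\cdot\tilde x_1)\,\tilde x_1-r_2\phi'(w_k\cdot\tilde x_2)\,\tilde x_2
\]
is a nonzero multiple of $w_k$, for every $k$. So each $w_k$ lies on the unit circle $S$ of $\operatorname{span}(\tilde x_1,\tilde x_2)$. Moreover $[r_1:r_2]=\omega(w_k)$, where $\omega:S\to\R\mathrm P^1$ is defined by
\[
\omega(w)=\Big[\frac{c_1}{\phi'(w\cdot\tilde x_1)}:\frac{-c_2}{\phi'(w\cdot\tilde x_2)}\Big]\qquad\text{for }w=c_1\tilde x_1+c_2\tilde x_2 .
\]
The map $\omega$ is analytic and nonconstant, so it has finite fibres and finitely many critical values. Hence the set $\{\omega(w_1)=\dots=\omega(w_m)\}\subset S^m$ is covered by countably many smooth curves $\theta(t)$, possibly constant, which do not depend on $y$.

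Let $e(t)\in\R^2$ be a smooth unit vector representing $\omega(w_1(t))$. Each of our critical points corresponds to a preimage of $(y_1,y_2)$ under one of the maps
\[
(t,s)\mapsto(f_1,f_2)(\theta(t))-s\,e(t).
\]
By Sard's theorem, almost every $(y_1,y_2)$ has discrete preimage under all of them.

\smallskip\noindent\textbf{Step 3.} \emph{Conclusion.} The points in Step 2 do not depend on $y_3,\dots,y_N$. By Step 1 and Lemma \ref{L:labels}, the noise is bracket generating at all of them, for almost every $y$. The same holds for every pair of samples. By Lemma \ref{L:crit} with $U=L_i-L_j$, the noise is bracket generating wherever $L_i>L_j$ for some $i,j$.

At any other point of $\Omega$, all the $r_i$ are nonzero. The gradients $\nabla L_i$ cannot all coincide there. Otherwise the vectors $\Pi_1\tilde x_i$ would be parallel, and the $\tilde x_i$ would span at most two dimensions, contrary to (II) and $n\ge2$. So some field $\nabla(L_i-L_j)$ is nonzero, and its flow leads into $\{L_i>L_j\}$. The orbit is again open. \qed

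\section{The linearized equation}\label{app:lin}

We prove Lemma \ref{L:linear}. Since $H$ and the $A_i$ are symmetric, $\mathcal N$ is an orthogonal sum of minimal common invariant subspaces. In the first two steps we work on one such block.

\smallskip\noindent\textbf{Step 1.} \emph{For each $p>0$ there is $\Lambda(p)\in\R$ with $\EE|\Phi_tv|^p\asymp e^{t\Lambda(p)}|v|^p$.} Fix $v\ne0$. The vectors $u$ such that almost surely $u\cdot\Phi_sv=0$ for all $s\in[0,1]$ form a subspace. By uniqueness of the semimartingale decomposition, it is invariant under $H$ and the $A_i$. It does not contain $v$, so it is zero. By compactness,
\[
\int_0^1\EE|u\cdot\Phi_sv|^p\dd s\ge c\qquad\text{for all unit vectors }u,v.
\]
Put $\mu(t)=\EE\|\Phi_t\|^p$. Write $\Phi_{t+s}=\Phi_t'\Phi_s$ with $\Phi'_t$ an independent copy of $\Phi_t$, and take for $u$ a top right singular vector of $\Phi_t'$. This gives
\[
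c\,\mu(t)|v|^p\le\int_0^1\EE|\Phi_{t+s}v|^p\dd s\le C\,\EE|\Phi_tv|^p .
\]
Hence $c\,\mu(t)\mu(s)\le\mu(t+s)\le\mu(t)\mu(s)$, and the claim follows from Fekete's lemma. With $\Lambda(0)=0$, the function $\Lambda$ is convex by H\"older's inequality.

\smallskip\noindent\textbf{Step 2.} \emph{$\Lambda$ has no zero in some interval $(p_0,2)$.} Otherwise convexity gives $\Lambda(1)=\Lambda(2)=0$. Since $H>0$, the $A_i$ then do not all vanish on the block.

Put $\tilde H=H+\frac12\sum_iA_i^2$. For each $v\ne0$ there are $i$ and $t\in[0,1]$ with $A_ie^{-t\tilde H}v\ne0$. If not, the vectors $e^{-t\tilde H}v$ would span a nonzero invariant subspace annihilated by all the $A_i$. By the support theorem, the support of the law of $\Phi_1v$ contains
\[
e^{-(1-t)\tilde H}e^{sA_i}e^{-t\tilde H}v\qquad\text{for all }s\in\R.
\]
This set is unbounded, because $A_i$ is symmetric. By lower semicontinuity, for each $R$ the probability that $|\Phi_1v|>R|v|$ is bounded below uniformly in $v$.

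Let $G(v)=\liminf_{j\to\infty}\EE|\Phi_jv|^2$, so that $G\asymp|v|^2$ by Step 1. By Fatou's lemma, $G(\Phi_jv)$ is a nonnegative supermartingale, and so it converges almost surely. By the previous paragraph and the conditional Borel--Cantelli lemma, it at least doubles at infinitely many steps. Its limit is therefore zero. Thus $\Phi_jv\to0$ almost surely and, being bounded in $L^2$, also in $L^1$. By Step 1 this contradicts $\Lambda(1)=0$.

\smallskip\noindent\textbf{Step 3.} \emph{Construction of $F$.} Choose $p\in(0,2)$ such that the exponent $\Lambda_\alpha(p)$ of every block $\alpha$ is nonzero. Writing $v_\alpha$ for the components of $v$, put
\[
\varphi(v)=\sum_\alpha\operatorname{sign}(\Lambda_\alpha(p))\,|v_\alpha|^p .
\]
By Step 1, $\EE\varphi(\Phi_Tv)-\varphi(v)\ge c|v|^p$ for large $T$. This persists, with a smaller $c$, if we replace $\varphi$ by a smooth $p$-homogeneous function uniformly close to it on the unit sphere. A multiple of the function $F$ in \eqref{avg} then has the required properties. \qed

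\begin{thebibliography}{99}\small

\bibitem{AS} A. Agrachev, Yu. Sachkov. \emph{Control Theory from the Geometric Viewpoint.} Springer, 2004.

\bibitem{ALS} Z. Allen-Zhu, Y. Li, Z. Song. \emph{A convergence theory for deep learning via over-parameterization.} ICML, 2019.

\bibitem{AIMM} W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. \emph{What is the long-run distribution of stochastic gradient descent? A large deviations analysis.} arXiv:2406.09241.

\bibitem{BBI} D. Barbieri, M. Bonforte, P. Ibarrondo. \emph{Is stochastic gradient descent effective? A PDE perspective on machine learning processes.} arXiv preprint, 2025.

\bibitem{BS} P. Baxendale, D. Stroock. \emph{Large deviations and stochastic flows of diffeomorphisms.} Probab. Theory Related Fields 80, 1988.

\bibitem{Bony} J.-M. Bony. \emph{Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es.} Ann. Inst. Fourier 19, 1969.

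\bibitem{BL} P. Bougerol, J. Lacroix. \emph{Products of Random Matrices with Applications to Schr\"odinger Operators.} Birkh\"auser, 1985.

\bibitem{CE} D. Chemnitz, M. Engel. \emph{Characterizing dynamical stability of stochastic gradient descent in overparameterized learning.} arXiv:2407.20209.

\bibitem{CKYG} F. Chen, D. Kunin, A. Yamamura, S. Ganguli. \emph{Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks.} arXiv:2306.04251.

\bibitem{CB} L. Chizat, F. Bach. \emph{On the global convergence of gradient descent for over-parameterized models using optimal transport.} NeurIPS, 2018.

\bibitem{DLLWZ} S. Du, J. Lee, H. Li, L. Wang, X. Zhai. \emph{Gradient descent finds global minima of deep neural networks.} ICML, 2019.

\bibitem{FW} M. Freidlin, A. Wentzell. \emph{Random Perturbations of Dynamical Systems.} 3rd ed., Springer, 2012.

\bibitem{Hor} L. H\"ormander. \emph{Hypoelliptic second order differential equations.} Acta Math. 119, 1967.

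\bibitem{Dense} G. Huang, Z. Liu, L. van der Maaten, K. Weinberger. \emph{Densely connected convolutional networks.} CVPR, 2017.

\bibitem{IK} K. Ichihara, H. Kunita. \emph{A classification of the second order degenerate elliptic operators and its probabilistic characterization.} Z. Wahrsch. Verw. Gebiete 30, 1974.

\bibitem{JK} V. Jurdjevic, I. Kupka. \emph{Control systems on semi-simple Lie groups and their homogeneous spaces.} Ann. Inst. Fourier 31, 1981.

\bibitem{KS} A. Kulik, M. Scheutzow. \emph{A coupling approach to Doob's theorem.} Rend. Lincei Mat. Appl. 26, 2015.

\bibitem{LK} J.-S. Li, N. Khaneja. \emph{Ensemble control of Bloch equations.} IEEE Trans. Automat. Control 54, 2009.

\bibitem{LTE} Q. Li, C. Tai, W. E. \emph{Stochastic modified equations and adaptive stochastic gradient algorithms.} ICML, 2017.

\bibitem{MGP} S. Marcotte, R. Gribonval, G. Peyr\'e. \emph{Abide by the law and follow the flow: conservation laws for gradient flows.} NeurIPS, 2023.

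\bibitem{Nag} T. Nagano. \emph{Linear differential systems with singularities and an application to transitive Lie algebras.} J. Math. Soc. Japan 18, 1966.

\bibitem{Pin} A. Pinkus. \emph{Approximation theory of the MLP model in neural networks.} Acta Numerica 8, 1999.

\bibitem{RRT} M. Raginsky, A. Rakhlin, M. Telgarsky. \emph{Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis.} COLT, 2017.

\bibitem{SK} T. Salimans, D. Kingma. \emph{Weight normalization: a simple reparameterization to accelerate training of deep neural networks.} NeurIPS, 2016.

\bibitem{SP} A. Schertzer, L. Pillaud-Vivien. \emph{Stochastic differential equations models for least-squares stochastic gradient descent.} arXiv:2407.02322.

\bibitem{SZ} D. Shirokoff, P. Zaleski. \emph{Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions.} arXiv:2409.12243.

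\bibitem{SV} D. Stroock, S. R. S. Varadhan. \emph{On the support of diffusion processes with applications to the strong maximum principle.} Proc. Sixth Berkeley Symp., Vol. III, 1972.

\bibitem{Sus} H. Sussmann. \emph{Orbits of families of vector fields and integrability of distributions.} Trans. Amer. Math. Soc. 180, 1973.

\bibitem{TGHSS} M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. \emph{Global convergence in deep networks via the second law of thermodynamics.} arXiv:2610.24775.

\bibitem{W1} S. Wojtowytsch. \emph{Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis.} J. Nonlinear Sci. 33, 2023.

\bibitem{W2} S. Wojtowytsch. \emph{Stochastic gradient descent with noise of machine learning type. Part II: Continuous time analysis.} arXiv:2106.02588.

\bibitem{ZLZ} J. Zhao, T. Luo, Y. Zhang. \emph{Architecture induces structural invariant manifolds of neural network training dynamics.} arXiv preprint, 2025.

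\end{thebibliography}
\end{document}
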